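# Resilient Placement of Noisy Sensors in Single-Input Consensus Networks: $\Sigma_2^p$-Hardness and the Tree Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a consensus network that is driven by white noise at one node and monitored by a steady-state Kalman filter. For perfect sensors, Ye, Roy and Sundaram gave polynomial-time algorithms for sensor placement and sensor attack, and a pseudo-polynomial-time algorithm for resilient placement. We study the same problems when the sensors have independent noises of any fixed positive variance. For every $\delta\in(0,1)$, we show that resilient placement is $\Sigma_2^p$-hard to approximate within $2^{\ell^{1-\delta}}$, where $\ell$ is the bit length of the instance. Placement and attack are NP-hard to approximate within the same factor. These bounds hold with unit costs on a set of candidate nodes, for undirected networks with binary-encoded weights that become disjoint paths when the input node is deleted. For directed networks on $n$ nodes, they hold with factor $2^{n^{1-\delta}}$ even if every nonzero weight is $1/2$ or $1$. The proofs rest on a network whose estimation error is small exactly when a prescribed system of linear equations, one per sensor, is inconsistent. Finally, on undirected trees with self-weights at least $1/2$, we show that the noise-free algorithms achieve ratio $O(n)$ once the nodes are suitably reordered.

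## I. Introduction

Choosing sensors to minimize the steady-state error of a Kalman filter is hard for general linear systems [2], so it is important to know which structural assumptions make it tractable. Ye, Roy and Sundaram [1] studied networks in which each sensor reads one node and only one node has a stochastic input. With perfect sensors and a known initial state (see Remark 1), the error depends only on the distance from the input to the nearest sensor. They used this to solve the *Graph-based Kalman Filtering Sensor Placement* (GKFSP) and *Sensor Attack* (GKFSA) problems in polynomial time. The *resilient* problem (RGKFSP), in which the designer anticipates an optimal attack, reduces to knapsack.

For noisy sensors, [1] gives an instance-dependent additive bound and reports simulations in which the noise-free solutions are nearly optimal. It leaves the characterization of optimal solutions open. In this paper we determine how far efficient algorithms can be extended to that case.

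### Contributions

Throughout, the sensor noises are independent and have a common positive variance.

First, we show that one input suffices to encode linear algebra (Theorem 1). Given a list of linear equations with integer coefficients, we build an undirected consensus network with one candidate node per equation. A set of candidates has small error if its equations are inconsistent, and exponentially larger error otherwise. Every candidate is adjacent to the input, so distance does not distinguish them.

Second, we deduce that RGKFSP is $\Sigma_2^p$-hard, and that GKFSP and GKFSA are NP-hard, to approximate within $2^{\ell^{1-\delta}}$ (Theorem 2). Candidates have unit costs and all other nodes are unaffordable. The factor is nearly the largest possible, because any two nonempty sensor sets in an undirected network are within a factor $2^{O(\ell)}$ of each other. The class $\Sigma_2^p$ is also exact for these networks. The undirected instances use exponentially small weights, but we also obtain directed instances with weights in $\{0,\frac12,1\}$.

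Third, we show that the undirected instances need their cycles. On a tree with self-weights at least $1/2$, the best single sensor of any set is within a factor $O(n)$ of the whole set (Theorem 3). The algorithms of [1] then become $O(n)$-approximations.

### Related work

The closest lower bounds are those of Ye, Woodford, Roy and Sundaram [2]. They rule out constant-factor approximation of sensor selection and attack when the measurement matrix and the process noise are unrestricted, and they ask about nonconstant ratios and resilient selection. See [3] for a recent survey. For RGKFSP, the previous lower bound is the weak NP-hardness proved in [1]. We know of no earlier $\Sigma_2^p$-hardness result for this problem, nor of an inapproximability result for single-input consensus networks.

Linear dependence underlies the hardness results in [2] and in [4], which concerns loss of observability. In our networks, every nonempty sensor set gives a finite error. The combinatorial part of our reduction uses standard ideas from feasible-subsystem problems [5] and interdiction problems [6]. The new part is their realization by a network with one input.

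Several analytic ingredients are known. Nonminimum-phase zeros limit filtering accuracy [7], and competing short and long paths can create such zeros [8]. A function dominated pointwise by given analytic functions need not be a bounded analytic combination of them [9], and our lower bound exploits this phenomenon. The attenuation of signals away from the input, used in Lemma 2, is studied in [10].

### Notation and terminology

We write $\mathbf e_i$ for a standard basis vector and $|\cdot|$ for the Euclidean norm. For a scalar or vector power series $\psi=\sum_k\psi_k\lambda^k$, let $\|\psi\|^2=\sum_k|\psi_k|^2$. Let $\mathcal A$ be the set of functions with real Taylor coefficients that are analytic on a neighborhood of the closed unit disk. For $a\in\mathcal A$ we have $\|a\psi\|\le\max_{|\lambda|=1}|a(\lambda)|\,\|\psi\|$. We also use

$$|\psi(\lambda)|^2\le\frac{\|\psi\|^2}{1-|\lambda|^2}\quad(|\lambda|<1),\qquad \int_0^1|\psi(t)|^2\,dt\le\pi\|\psi\|^2. \tag{1}$$

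The first bound is the Cauchy–Schwarz inequality, and the second is Hilbert's inequality [11].

## II. Problem Formulation

**Definition 1.** A *consensus network* is an irreducible row-stochastic matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, together with an input node $o$. It is *undirected* if $A=A^T$ and $A_{ii}\ge1/2$ for all $i$. An undirected network is a *fan network* if deleting $o$ from its graph leaves a disjoint union of paths. Self-loops are ignored in statements about graphs.

Consensus networks satisfy the assumptions of [1], by [1, Remark 2]. The eigenvalues of an undirected network lie in $[0,1]$.

The dynamics and the measurements are

$$x[k+1]=Ax[k]+\mathbf e_ow[k],\qquad y_j[k]=x_j[k]+\omega_j[k].$$

The processes $w,\omega_1,\dots,\omega_n$ are zero-mean, white, and independent of each other and of $x[0]$. By scaling, $w$ has variance $1$. Each $\omega_j$ has the same rational variance $v>0$.

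For a sensor set $S$, let $C$ be the matrix with rows $\mathbf e_j^T$, $j\in S$. By the Perron–Frobenius theorem, the left and right eigenvectors of $A$ for eigenvalues of modulus one have no zero entries. Thus $(A,\mathbf e_o)$ is stabilizable, and $(A,C)$ is detectable if $S\ne\emptyset$. The following standard result therefore applies [12].

**Lemma 1.** *For $S\neq\emptyset$, the a priori and a posteriori error covariances of the Kalman filter converge to limits $\Sigma(S)$ and $\Sigma^*(S)$ that do not depend on the initial covariance. They satisfy $\Sigma^*(S)\preceq\Sigma(S)=A\Sigma^*(S)A^T+\mathbf e_o\mathbf e_o^T$. The filter with the constant steady-state gain is stable and has the same limiting covariances.*

Define

$$J(S)=\operatorname{trace}\Sigma(S),\qquad J^*(S)=\operatorname{trace}\Sigma^*(S),\qquad E(S)=\Sigma^*(S)_{oo}.$$

All three are $+\infty$ for $S=\emptyset$, and none increases when sensors are added.

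**Remark 1.** When $v=0$, the limit can depend on the initial covariance if the sensors share a nonminimum-phase zero. The distance formula of [1] is the limit for a known initial state, and we quote it in that sense. None of our proofs uses it.

### A. The Placement, Attack and Resilient Placement Problems

Node $j$ has a placement cost $h_j$ and an attack cost $f_j$. The corresponding budgets are $H$ and $F$. All of these are nonnegative integers, and $h(S)$ and $f(S)$ denote sums over $S$. The following are the problems of [1].

**Problem 1 (GKFSP).** Minimize $J(S)$ subject to $h(S)\le H$.

**Problem 2 (GKFSA).** Given $S$, maximize $J(S\setminus U)$ over $U\subseteq S$ with $f(U)\le F$.

**Problem 3 (RGKFSP).** Minimize the optimal value of Problem 2 over all $S$ with $h(S)\le H$.

These are the *priori* versions. The *posteriori* versions use $J^*$ in place of $J$. Instances have rational data written in binary, and $\ell$ denotes their bit length.

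### B. Preliminary Results

Let $G(\lambda)=(I-\lambda A)^{-1}\mathbf e_o$, with entries $g_i$, and put $g=g_o$. Let $A'$ be $A$ without row and column $o$, and let $\mathbf b$ be column $o$ of $A$ without its $o$th entry. Then $G=g\Phi$, where $\Phi=(\phi_i)$ is given by

$$\phi_o=1,\qquad(\phi_i)_{i\ne o}=\lambda(I-\lambda A')^{-1}\mathbf b. \tag{2}$$

The spectral radius of $A'$ is less than one, and $(I-A')\mathbf 1=\mathbf b$. Hence each $\phi_i$ belongs to $\mathcal A$ and has nonnegative coefficients summing to one. In particular, $|\phi_i|\le1$ on the closed disk.

**Lemma 2.** *For every consensus network, node $i$ and nonempty set $S$,*

$$\Sigma^*(S)_{ii}=\min_{a_j\in\mathcal A}\ \Big\|g_i-\sum_{j\in S}a_jg_j\Big\|^2+v\sum_{j\in S}\|a_j\|^2. \tag{3}$$

*Moreover, $E(S)\ge v/(1+v)$, and $E(S)\ge1$ if $o\notin S$. With $c_v=2+1/v$,*

$$E(S)\le J^*(S)\le J(S)\le c_vnE(S). \tag{4}$$

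*Proof.* By Lemma 1 we may take $x[0]=0$. Estimate $x_i$ by passing each $y_j$ through the causal filter with transfer function $a_j$, where $\lambda$ is the unit delay, and summing the outputs. The error variance increases with time to the expression in (3). The Kalman filter is optimal among linear estimators, so this expression is at least $\Sigma^*(S)_{ii}$. The stable steady-state filter attains equality.

For $i=o$, the constant coefficients in (3) contribute at least $1$ if $o\notin S$. Otherwise they contribute at least $\min_t\{(1-t)^2+vt^2\}=v/(1+v)$.

Multiplying the optimal filters for $o$ by $\phi_i$ shows that $\Sigma^*(S)_{ii}\le E(S)$. Every entry of $\Sigma^*(S)$ is therefore at most $E(S)$. Since $A$ is row-stochastic, the same holds for $A\Sigma^*(S)A^T$. Thus $J(S)\le nE(S)+1\le c_vnE(S)$. ∎

For $0<\beta<1$, define the low-pass filter

$$p_\beta(\lambda)=\frac{\beta\lambda}{1-(1-\beta)\lambda}.$$

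Its coefficients are nonnegative and sum to one, and $\|p_\beta\|^2\le\beta$.

For an undirected network, let $\alpha_k$ be the eigenvalues of $A$. Let $\rho_k$ be the squared $o$th entries of corresponding orthonormal eigenvectors. Then $\sum_k\rho_k=1$ and $g=\sum_k\rho_k/(1-\alpha_k\lambda)$.

**Lemma 3.** *For an undirected network and an integer $r\ge1$,*

$$\|(1-p_\beta^r)G\|^2\le2r\,g(1-\beta)\le2r/\beta.$$

*Proof.* For $\alpha\in[0,1]$ and an integer $t\ge0$, summing geometric series gives

$$\Big\|\frac{1-\lambda^t}{1-\alpha\lambda}\Big\|^2=\frac{2(1-\alpha^t)}{1-\alpha^2}\le\frac{2(1-\alpha^t)}{1-\alpha},$$

where quotients at $\alpha=1$ are read as limits. Since $p_\beta^r$ is a convex combination of monomials, convexity yields

$$\Big\|\frac{1-p_\beta^r}{1-\alpha\lambda}\Big\|^2\le\frac{2(1-p_\beta(\alpha)^r)}{1-\alpha}\le\frac{2r(1-p_\beta(\alpha))}{1-\alpha}=\frac{2r}{1-(1-\beta)\alpha}.$$

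Set $\alpha=\alpha_k$, multiply by $\rho_k$, and sum over $k$. ∎

The next lemma is proved in the Appendix.

**Lemma 4.** *Consider an undirected network with smallest positive entry $a_{\min}$, and a nonempty set $S$. Then $J^*(S)\le4n^3/a_{\min}+nv$ and $1\le J(S)\le J^*(S)+1$. Both traces can be computed within $2^{-t}$ in time polynomial in $\ell$ and $t$.*

## III. Encoding Linear Equations in a Network

Consider a list of $q$ equations in $d\geq 1$ real unknowns,

$$c_{j0}+c_{j1}u_1+\dots+c_{jd}u_d=0,\qquad j=1,\dots,q, \tag{5}$$

where each $c_j=(c_{j0},\dots,c_{jd})$ is a nonzero integer vector. Repetitions are allowed. Let $N\ge\max\{2,d,q\}$ be the bit length of the list. A set $S\subseteq\{1,\dots,q\}$ is *consistent* if its equations have a common solution.

**Theorem 1.** *Fix $v>0$. There is a positive integer $c_0$ with the following property. Given (5) and an integer $m\ge N^{c_0}$, put*

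$$\epsilon=2^{-m},\qquad\eta=\epsilon^{2d+2},\qquad\Gamma=2^{N^{c_0}}.$$

*In time polynomial in $N$ and $m$, one can construct a fan network on $1+q(3d+1)$ nodes whose entries are integer multiples of $\epsilon^{4d+3}$. It has candidate nodes $1,\dots,q$, all adjacent to $o$, such that every set $S$ of candidates satisfies*

$$E(S)\ge\frac1{\Gamma\eta}\ \text{ if $S$ is consistent},\qquad E(S)\le\frac{\Gamma\sqrt\epsilon}{\eta}\ \text{ if $S$ is inconsistent}.$$

The idea is to make the transfer function of candidate $j$ nearly proportional to $\sum_ic_{ji}\epsilon^{d-i}z^i$, where $z$ is a function of $\lambda$ that vanishes inside the disk. An inconsistent set can combine these polynomials into the constant $\epsilon^d$. With bounded filters, a consistent set can only produce constants of order $\epsilon^{d+1}$. We choose the time scale so that the sensor noise hides the second signal but not the first.

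*Proof.* Write $X\lesssim Y$ if $X\le2^{\operatorname{poly}(N)}Y$, and call $\epsilon$ *small* if $\epsilon\le2^{-\operatorname{poly}(N)}$. These polynomials depend only on $v$, and in particular not on $m$. The constant $c_0$ is chosen at the end to dominate all of them.

*Step 1: The network.* Negate equations as needed so that the last nonzero entry of each $c_j$ is positive. Put $D=3d$ and $\gamma=\epsilon^{d+1}$, so that $\eta=\gamma^2$. Define polynomials in $\xi$ by

$$z=1+216\,\xi^3,\qquad P_j=\sum_{i=0}^dc_{ji}\epsilon^{d-i}z^i=\sum_{k=0}^DP_{jk}\xi^k. \tag{6}$$

Let $i^*$ be the index of the last nonzero entry of $c_j$. For $k\le i^*$,

$$P_{j,3k}=216^k\sum_{i=k}^{i^*}\binom ikc_{ji}\epsilon^{d-i}.$$

This is positive for small $\epsilon$, because the term $i=i^*$ dominates. All other coefficients of $P_j$ vanish.

Define $T$ by requiring that $2I-T$ be the Laplacian of the unit-weight path on $\{0,\dots,D\}$. Then $T$ is nonnegative and tridiagonal, with row sums $2$. Set

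$$\kappa_j=\sum_{k=0}^DP_{jk}T^{D-k}\mathbf e_0.$$

The entries of $\kappa_j$ are nonnegative and $\lesssim1$, and $(\kappa_j)_D=P_{j0}>0$.

Take a node $o$ and $q$ disjoint copies of the path. Join $o$ to node $i$ of copy $j$ with weight $\gamma(\kappa_j)_i$, omitting edges of weight zero. Candidate $j$ is node $D$ of copy $j$. Let $L$ be the Laplacian of this weighted graph, and set

$$A=I-\eta L.$$

For small $\epsilon$, all weighted degrees are at most $3$ and $\eta\le1/6$. Thus $A$ is a fan network, and the eigenvalues of $L$ lie in $[0,6]$. The entries of $A$ are integer multiples of $\eta\gamma\epsilon^d=\epsilon^{4d+3}$.

*Step 2: The transfer functions.* The cofactor formula gives

$$\mathbf e_D^T(I-\xi T)^{-1}\mathbf e_0=\frac{\xi^D}{\det(I-\xi T)}.$$

Since $\mathbf e_D^TT^i\mathbf e_0=0$ for $i<D$, replacing $\mathbf e_0$ by $T^{D-k}\mathbf e_0$ divides this power series by $\xi^{D-k}$. Consequently,

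$$\mathbf e_D^T\operatorname{adj}(I-\xi T)\,\kappa_j=P_j. \tag{7}$$

From now on, let

$$\xi=\frac{\eta\lambda}{1-(1-2\eta)\lambda}.$$

Then $\xi\in\mathcal A$ and $|\xi|\le1/2$ on the closed disk. Let $M_j=I-\xi\,(T-\gamma\operatorname{diag}\kappa_j)$ and $\Delta_j=\det M_j$. If $G^{(j)}$ is the restriction of $G$ to copy $j$, the corresponding rows of $(I-\lambda A)G=\mathbf e_o$ read

$$M_jG^{(j)}=\gamma\xi\kappa_j\,g.$$

With $\kappa_j$ held fixed, $\mathbf e_D^T\operatorname{adj}(M_j)\kappa_j$ is a polynomial in $\xi$ and $\gamma$. The absolute values of its coefficients have sum $\lesssim1$, and by (7) it equals $P_j$ at $\gamma=0$. Therefore

$$\Delta_j\,g_j=\gamma\xi\,(P_j+\gamma r_j)\,g, \tag{8}$$

where $r_j$ is a real polynomial in $\xi$. Both $|r_j|$ and $|\Delta_j|$ are $\lesssim1$ for $|\lambda|\le1$.

*Step 3: Inconsistent sets.* If $S$ is inconsistent, there are real numbers $\mu_j$ with $\sum_{j\in S}\mu_jc_j=(1,0,\dots,0)$. By Cramer's rule we may take $|\mu_j|\lesssim1$. Then $\sum_j\mu_jP_j=\epsilon^d$. Writing $r=\sum_j\mu_jr_j$, we obtain from (8) that

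$$\sum_{j\in S}\mu_j\Delta_jg_j=\frac\eta\epsilon\,\xi\,(1+\epsilon r)\,g.$$

For small $\epsilon$, we have $|\epsilon r|\le1/2$ on the closed disk.

Let $\beta=\eta/\sqrt\epsilon$ and $p=p_\beta$. On the closed disk, $|\beta-2\eta|\le\beta\le|1-(1-\beta)\lambda|$. Hence

$$\frac p\xi=\frac\beta\eta\cdot\frac{1-(1-2\eta)\lambda}{1-(1-\beta)\lambda}$$

belongs to $\mathcal A$ and has modulus at most $2/\sqrt\epsilon$ there. Choose the filters

$$a_j=\frac\epsilon\eta\cdot\frac{\mu_j\Delta_j}{1+\epsilon r}\cdot\frac p\xi\cdot p\ \in\mathcal A.$$

They satisfy $\sum_ja_jg_j=p^2g$ and

$$\|a_j\|^2\lesssim\frac{\epsilon^2}{\eta^2}\cdot\frac1\epsilon\cdot\beta=\frac{\sqrt\epsilon}\eta.$$

Lemma 3 gives $\|(1-p^2)g\|^2\le4/\beta=4\sqrt\epsilon/\eta$. By (3), $E(S)\lesssim\sqrt\epsilon/\eta$.

*Step 4: Consistent sets.* The claim is trivial for $S=\emptyset$. Otherwise, use Cramer's rule to choose a solution of the equations in $S$ with $|u_i|\lesssim1$, and set $u_0=1$. Write $E=E(S)$. Let the filters $a_j$ attain (3) for the node $o$, and put $e=g-\sum_ja_jg_j$. Then $\|e\|^2\le E$ and $\|a_j\|^2\le E/v$.

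We use $z$ as a local coordinate inside the disk. For $|z|\le1/8$, put

$$s=(3+3\sqrt3\,\mathrm i)(1-z)^{-1/3}-2,\qquad\lambda=\frac1{1+\eta s}.$$

Then $\xi=1/(s+2)$, so $1+216\xi^3=z$, in agreement with (6). We have

$$|s-(1+3\sqrt3\,\mathrm i)|\le6\big((7/8)^{-1/3}-1\big)<1/2.$$

Thus $\operatorname{Re}s\ge1/2$ and $|s|\le6$. Three estimates follow on $|z|\le1/8$:

- We have $1-|\lambda|^2\ge2\eta\operatorname{Re}s/|1+\eta s|^2\ge\eta/4$.
- We have $g=(\lambda\eta)^{-1}\mathbf e_o^T(sI+L)^{-1}\mathbf e_o$. Since $\operatorname{Re}\,(s+\nu)^{-1}\ge1/288$ for $\nu\in[0,6]$, it follows that $|g|\ge1/(288\eta)$.
- We have $\Delta_j=\prod_\nu\xi(s+\nu)$, where $\nu\ge0$ runs over the eigenvalues of $2I-T+\gamma\operatorname{diag}\kappa_j$. Hence $|\Delta_j|\ge16^{-D-1}$.

Put $\psi_j=a_j\xi/\Delta_j$. Dividing the definition of $e$ by $g$ and using (8), we obtain an identity between analytic functions of $z$:

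$$1=\frac eg+\gamma\sum_{j\in S}\psi_jP_j+\gamma^2\sum_{j\in S}\psi_jr_j. \tag{9}$$

By (1) and the three estimates,

$$|e/g|\lesssim\sqrt{\eta E},\qquad|\psi_j|\lesssim\sqrt{E/\eta}\qquad(|z|\le1/8).$$

Let $[z^i]\psi$ denote the $i$th Taylor coefficient of $\psi$ at $z=0$, and define the linear functional

$$\Lambda\psi=\sum_{i=0}^du_i\epsilon^i\,[z^i]\psi.$$

Then $\Lambda1=1$. Cauchy's estimate gives $|[z^i]\psi|\le8^i\max_{|z|\le1/8}|\psi|$, so $|\Lambda\psi|\lesssim\max_{|z|\le1/8}|\psi|$. Furthermore,

$$\Lambda(\psi_jP_j)=\sum_{k=0}^d\epsilon^{d+k}\,\big([z^k]\psi_j\big)\sum_{i=0}^{d-k}c_{ji}u_{i+k}.$$

For $j\in S$, the term $k=0$ vanishes because $u$ satisfies equation $j$. Every other term contains the factor $\epsilon^{d+1}=\gamma$. Hence $|\Lambda(\psi_jP_j)|\lesssim\gamma\sqrt{E/\eta}$. Applying $\Lambda$ to (9) now gives

$$1\lesssim\sqrt{\eta E}+\gamma^2\sqrt{E/\eta}=2\sqrt{\eta E}.$$

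Thus $1/\eta\lesssim E$, which completes the proof. ∎

**Example 1.** Any two of the equations $u_1=0$, $u_2=1$, $u_2=u_1$ are consistent, but all three together are not. Their polynomials are $\epsilon z$, $z^2-\epsilon^2$ and $z^2-\epsilon z$. Theorem 1 gives a network on $22$ nodes with three sensors adjacent to the input. Losing any one of them multiplies the error by $\Omega(\epsilon^{-1/2})$.

The small weights can be removed if directed edges are allowed. We use the familiar simulation of a discrete distribution by fair coins [13].

**Lemma 5.** *Suppose that the entries of a consensus network on $n$ nodes are integer multiples of $2^{-M}$, where $M\geq1$. In time polynomial in $n$ and $M$, one can construct a consensus network on at most $2n^2M$ nodes with entries in $\{0,\frac12,1\}$. It contains the original nodes, has the same input node, and preserves $E(S)$ for every set $S$ of original nodes.*

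*Proof.* View $A$ as a Markov chain. For each $i$, split $\{0,\dots,2^M-1\}$ into consecutive blocks of sizes $2^MA_{ij}$. A step from $i$ can be performed by reading the $M$ bits of a uniform integer, most significant first, and moving to the index of its block.

Introduce an intermediate state after each of the first $M-1$ bits. The state records $i$ and the number of bits read. It also records the block, if the block is already determined, and otherwise the prefix read so far. For each $i$ and each prefix length, there are at most $n$ states of the first kind and $n-1$ of the second. Keep only the states that can occur.

The new chain is irreducible and has the required size and entries. Started at an original node, it visits original nodes exactly at the multiples of $M$, and these visits follow $A$. Its transfer function at an original node $j$ is therefore $g_j(\lambda^M)$.

The objective in (3) for the node $o$ now splits over the residue classes of exponents modulo $M$. Deleting all filter coefficients whose exponents are not divisible by $M$ cannot increase it. On filters of the form $a_j(\lambda^M)$, it equals the original objective. ∎

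## IV. Hardness of the GKFSP, GKFSA and RGKFSP Problems

By Theorem 1, the designer wants the surviving equations to be inconsistent, and the adversary wants them to be consistent. We first establish the complexity of these tasks. Part (a) uses the exact-cover argument that also underlies [2].

**Lemma 6.** *Given a list (5) and integers $0\le H,F\le q$:*

*(a) It is NP-hard to decide whether some set of at most $H$ equations is inconsistent.*

*(b) It is NP-hard to decide whether deleting at most $F$ equations can make the list consistent.*

*(c) It is $\Sigma_2^p$-hard to decide whether some set of at most $H$ equations remains inconsistent after every deletion of at most $F$ of them. This holds even when $H>F$.*

*Proof.* (a) Take an instance of exact cover by 3-sets on $3k$ elements [14]. List the equation $\sum_{i\in X}u_i=0$ for each triple $X$, together with $\sum_iu_i=1$. Put $H=k+1$. A set of equations is inconsistent exactly when it contains the last equation and the indicator vectors of its triples span the all-ones vector. At most $k$ triples span that vector exactly when they form an exact cover.

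(b) Take a subset sum instance with positive sizes $s_1,\dots,s_d$ and target $K$ [14]. List $u_i=0$ and $u_i=1$ for each $i$, together with $\sum_is_iu_i=K$. Put $F=d$. A successful deletion must remove exactly one equation from each pair and nothing else. It therefore exists exactly when the subset sum instance has a solution.

(c) Deciding whether $\exists X\in\{0,1\}^k\ \forall Y\ \Psi_0(X,Y)$ holds, for a Boolean formula $\Psi_0$, is $\Sigma_2^p$-complete [15]. Build a circuit of NAND gates with inputs $u_1,\dots,u_{2k}$ and $Y$ that computes

$$\Psi=\bigvee_{i=1}^k(u_i\wedge u_{k+i})\ \vee\ \Big(\bigwedge_{i=1}^k(u_i\vee u_{k+i})\wedge\neg\Psi_0(u_1,\dots,u_k,Y)\Big).$$

Say that $Z\subseteq\{1,\dots,2k\}$ *blocks* $\Psi$ if no satisfying assignment has $u_i=0$ for all $i\in Z$. A blocking set must meet every pair $\{i,k+i\}$. If it has size at most $k$, it contains exactly one index from each pair.

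For any $Z$ with exactly one index from each pair, define $X_i=0$ if $i\in Z$ and $X_i=1$ otherwise. The satisfying assignments that vanish on $Z$ are exactly the triples $(X,\mathbf 1-X,Y)$ for which $\Psi_0(X,Y)$ is false. Hence a blocking set of size at most $k$ exists if and only if the quantified formula is true.

Next we express the circuit by one equation. Give each input and each gate a variable, discarding unused inputs. For a gate with inputs $u_{i_1},u_{i_2}$ and output $u_{i_3}$, introduce a new variable $u_{i_4}$ and the equation

$$u_{i_1}+u_{i_2}+2u_{i_3}-u_{i_4}=2.$$

On Boolean values, this is solvable for $u_{i_4}\in\{0,1\}$ exactly when the gate is evaluated correctly. Add the equation stating that the output gate equals $1$.

At a Boolean point, every residual is an integer of absolute value at most $3$. Sum the equations with distinct powers of $4$ as weights. The resulting equation $(\ast)$ has the same Boolean solutions as the whole system. Let its variables be $u_1,\dots,u_d$. Each has a nonzero coefficient in $(\ast)$, because each occurs in the system with only one sign.

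Our list consists of $(\ast)$, the equations $u_i=0$ and $u_i=1$ for $i\le d$, and a second copy of $u_i=0$ for $i\le2k$. Put $H=2d+1+k$ and $F=d$. Call a set $S$ *winning* if it remains inconsistent after any deletion of at most $d$ equations.

A winning set contains $(\ast)$ and all equations $u_i=1$. Otherwise the adversary deletes those of them that are present and takes $u=0$. It also contains a copy of $u_i=0$ for each $i$. Otherwise the adversary deletes $u_1=1,\dots,u_d=1$ and satisfies $(\ast)$ with a multiple of $\mathbf e_i$.

A winning set of size at most $H$ therefore consists of these $2d+1$ equations and the second copies indexed by some $Z$ with $|Z|\le k$. To make any set of this form consistent, the adversary must spend exactly one deletion on each variable. The equation $(\ast)$ then survives, and for $i\in Z$ the deleted equation must be $u_i=1$. So the set is winning exactly when $Z$ blocks $\Psi$. ∎

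The *$R$-gap version* of Problem 1, 2 or 3 supplies a rational threshold $\theta>0$. It asks us to distinguish instances with optimal value at most $\theta$ from those with optimal value greater than $R\theta$. The former are the yes-instances for the two placement problems, and the latter are the yes-instances for the attack problem.

**Theorem 2.** *Fix $v>0$ and $\delta\in(0,1)$. Consider either of the following settings:*

*(i) fan networks, with $R=2^{\ell^{1-\delta}}$;*

*(ii) consensus networks with entries in $\{0,\frac12,1\}$, with $R=2^{n^{1-\delta}}$.*

*For both the priori and posteriori objectives, the $R$-gap versions of GKFSP and GKFSA are NP-hard, and the $R$-gap version of RGKFSP is $\Sigma_2^p$-hard. This holds with $H,F\le n$, with $h_j=f_j=1$ on a set of candidate nodes, and with $h_j=f_j=H+1$ elsewhere. In the RGKFSP instances, the designer can always ensure that some sensor survives.*

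*Proof.* Take an instance from the appropriate part of Lemma 6, setting any unused budget to $q$. Apply Theorem 1 with $m=2N^{c_1}$, for a constant integer $c_1\ge c_0$. In setting (ii), also apply Lemma 5 with $M=(4d+3)m$. Assign the stated costs. For GKFSA, install sensors at all candidates.

Let $n$ be the number of nodes of the final network, and put $\theta=c_vn\Gamma\sqrt\epsilon/\eta$. By Theorem 1 and (4), both traces are at most $\theta$ on inconsistent sets of candidates. On consistent sets, both are at least

$$\frac1{\Gamma\eta}=\frac{2^{m/2}}{c_vn\Gamma^2}\,\theta. \tag{10}$$

In setting (i) we have $n\le\ell\le\operatorname{poly}(N)\,m$. In setting (ii) we have $n\le\operatorname{poly}(N)\,m$. These polynomials and $\Gamma$ do not depend on $c_1$. For sufficiently large $c_1$, the quantity in (10) therefore exceeds $R\theta$.

The three gap problems thus decide the three questions of Lemma 6. In part (c) we have $F<H\le q$, so any $H$ candidates leave a survivor. ∎

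**Corollary 1.** *In either setting of Theorem 2, unless $\mathrm P=\mathrm{NP}$, none of the three problems has an $R$-approximation algorithm running in time polynomial in $\ell$ and in the numerical values of the costs and budgets. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, RGKFSP has no such algorithm even with an NP oracle.*

*Proof.* On a yes-instance of the reduction, an $R$-approximate solution is a witness for the corresponding question in Lemma 6. Witnesses for (a) and (b) can be checked by Gaussian elimination. A witness for (c) can be checked with one NP query. Finally, RGKFSP with $F=0$ and positive attack costs is GKFSP. ∎

**Remark 2.** For undirected networks, Theorem 2 is close to optimal in two respects.

First, by Lemmas 2 and 4, the values of any two nonempty sensor sets differ by a factor $O(n^3/a_{\min})=2^{O(\ell)}$ for fixed $v$. The exponent $1-\delta$ therefore cannot be raised above $1$.

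Second, Lemma 4 evaluates any surviving set in polynomial time. The gap versions of GKFSP and GKFSA thus lie in NP, and that of RGKFSP lies in $\Sigma_2^p$, as promise problems. In setting (i), each is complete for its class.

## V. The Tree Case

Every cycle of a fan network passes through the input. We now show that, in an undirected network with no cycles at all, the single-sensor principle of [1] holds up to a linear factor.

**Theorem 3.** *Consider an undirected consensus network whose graph is a tree. For every $v>0$ and every nonempty set $S$,*

$$\min_{j\in S}J^*(\{j\})\le50n\,J^*(S),\qquad\min_{j\in S}J(\{j\})\le51n\,J(S).$$

*Proof.* The second inequality follows from the first, since $\max\{1,J^*\}\le J\le J^*+1$.

Suppose first that $o\in S$ and $v\le1$. Using the filter $\phi_i$ for node $i$ in (3) gives $J^*(\{o\})\le nv$. Lemma 2 gives $J^*(S)\ge v/2$, which settles this case.

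In every other case, $J^*(S)\ge1/2$ and $\sum_{j\in S}g_j(0)^2<v$. Each $g_j(t)$ increases to infinity as $t\uparrow1$. Hence there is a $\tau\in(0,1)$ with

$$\sum_{j\in S}g_j(\tau)^2=v.$$

We compare both sides of the desired inequality with $g(\tau)$.

*Step 1: A lower bound for $S$.* For $0\le t\le\tau$ and any real numbers $a_j$, minimizing the quadratic gives

$$\Big(g_i(t)-\sum_{j\in S}a_jg_j(t)\Big)^2+v\sum_{j\in S}a_j^2\ \ge\ \frac{v\,g_i(t)^2}{v+\sum_{j\in S}g_j(t)^2}\ \ge\ \frac{g_i(t)^2}2.$$

Apply Hilbert's inequality (1) to each term of (3), and sum over $i$:

$$2\pi J^*(S)\ge\int_0^\tau|G(t)|^2\,dt=\sum_k\int_0^\tau\frac{\rho_k\,dt}{(1-\alpha_kt)^2}=\tau g(\tau).$$

Since $(1-\tau)g(\tau)\le1\le2J^*(S)$, we obtain

$$g(\tau)\le(2\pi+2)J^*(S). \tag{11}$$

*Step 2: Inverting a path.* Root the tree at $o$. Let $A_i$ be the principal submatrix on node $i$ and its descendants, and define

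$$\chi_i(\lambda)=\frac1{\lambda\,[(I-\lambda A_i)^{-1}]_{ii}}.$$

In particular, $\chi_o=1/(\lambda g)$. If $i$ has parent $i^-$, the rows of $(I-\lambda A)G=\mathbf e_o$ in its subtree give $g_i=A_{ii^-}\,g_{i^-}/\chi_i$. Therefore

$$\frac1{\phi_j}=\prod_i\frac{\chi_i}{A_{ii^-}}, \tag{12}$$

where $i$ runs over the nodes other than $o$ on the path from $o$ to $j$.

Fix $i$, and diagonalize the principal submatrix on its proper descendants. Its eigenvalues $\nu_k$ lie in $[0,1)$. Let $b_k$ be the coordinates, in an orthonormal eigenbasis, of the column joining these descendants to $i$. The Schur complement formula gives

$$\begin{aligned}\chi_i(\lambda)&=\frac1\lambda-A_{ii}-\sum_k\frac{b_k^2\lambda}{1-\nu_k\lambda}\\&=\chi_i(1)+\frac{1-\lambda}\lambda+\sum_k\frac{b_k^2}{1-\nu_k}\cdot\frac{1-\lambda}{1-\nu_k\lambda}.\end{aligned} \tag{13}$$

Here $\chi_i(1)\ge0$, because $\chi_i$ is positive on $(0,1)$.

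Put $\sigma=(1+\tau)/2$ and $p=p_{1-\sigma}$. For $|\lambda|=1$ and $\nu\in[0,1)$, we have $|1-\nu\lambda|^2=(1-\nu)^2+\nu|1-\lambda|^2$. The Cauchy–Schwarz inequality then gives

$$\begin{aligned}|1-\nu\lambda|\,|1-\sigma\lambda|&\ge|1-\lambda|\big((1-\nu)\sqrt\sigma+\sqrt\nu\,(1-\sigma)\big)\\&\ge\tfrac12|1-\lambda|\,(1-\nu\tau).\end{aligned}$$

Consequently,

$$\Big|p(\lambda)\,\frac{1-\lambda}{1-\nu\lambda}\Big|\le\frac{1-\tau}{1-\nu\tau}.$$

Apply this bound term by term in (13), taking $\nu=0$ for the term $(1-\lambda)/\lambda$ and using $|p|\le1$ for the constant. We find that $p\chi_i\in\mathcal A$ and $|p\chi_i|\le\chi_i(\tau)$ on the unit circle. If $j$ is at distance $\zeta$ from $o$, then (12) yields

$$p^\zeta/\phi_j\in\mathcal A,\qquad|p^\zeta/\phi_j|\le1/\phi_j(\tau)\quad(|\lambda|=1). \tag{14}$$

*Step 3: An upper bound for one sensor.* Choose $j\in S$ with $g_j(\tau)^2\ge v/n$. To estimate node $i$ from sensor $j$, use the filter $p^{\zeta+1}\phi_i/\phi_j$. By (3) and (14),

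$$J^*(\{j\})\le\|(1-p^{\zeta+1})G\|^2+\frac v{\phi_j(\tau)^2}\|p\Phi\|^2. \tag{15}$$

Since $1-\sigma\alpha\ge(1-\tau\alpha)/2$ for $\alpha\in[0,1]$, we have $g(\sigma)\le2g(\tau)$. By Lemma 3 and $\zeta+1\le n$, the first term of (15) is at most $4n\,g(\tau)$.

For the second term, note that for $\nu\in[0,1)$,

$$\Big\|\frac p{1-\nu\lambda}\Big\|^2=\frac{(1-\sigma)^2(1+\sigma\nu)}{(1-\sigma^2)(1-\nu^2)(1-\sigma\nu)}\le\frac{1-\sigma}{(1-\nu)(1-\sigma\nu)}.$$

Using (2), and (13) with $i=o$, we get

$$\|p\Phi\|^2\le1-\sigma+\sum_k\frac{b_k^2}{1-\nu_k}\cdot\frac{1-\sigma}{1-\nu_k\sigma}\le\chi_o(\sigma)\le\frac2{g(\tau)}.$$

The second term of (15) is thus at most $2v\,g(\tau)/g_j(\tau)^2\le2n\,g(\tau)$. Together with (11), this gives

$$J^*(\{j\})\le6n(2\pi+2)J^*(S)\le50n\,J^*(S).\qquad∎$$

**Corollary 2.** *On undirected consensus networks whose graphs are trees, GKFSP and GKFSA have polynomial-time $52n$-approximation algorithms. RGKFSP has a $52n$-approximation algorithm running in time polynomial in $\ell$ and $H$. This holds for both objectives.*

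*Proof.* We treat $J$, as the argument for $J^*$ is the same. By Lemmas 2 and 4, we can compute scores $\hat J_j$ with $J(\{j\})\le\hat J_j\le\frac{52}{51}J(\{j\})$. By monotonicity and Theorem 3,

$$J(S)\le\min_{j\in S}\hat J_j\le52n\,J(S).$$

It therefore suffices to solve each problem exactly for the objective $\min_{j\in S}\hat J_j$. The algorithms of [1] do this when the nodes are sorted by increasing score in place of distance:

- For GKFSP, take the first affordable node.
- For GKFSA, delete the longest affordable prefix of the installed sensors.
- For RGKFSP, find the shortest prefix of the nodes that contains a set $S$ with $h(S)\le H$ and $f(S)>F$, and return that set.

In the last case, each prefix is tested by solving a knapsack problem with $O(n(H+1))$ arithmetic operations. If no prefix qualifies, every placement has infinite value. ∎

## VI. Conclusion

With sensor noise of any fixed positive variance, a single-input consensus network can encode the consistency of arbitrary integer linear equations. When sensors are restricted to candidate nodes, resilient placement is then $\Sigma_2^p$-hard to approximate within nearly exponential factors, and placement and attack are NP-hard to approximate within the same factors. On undirected trees, the algorithms of [1] retain a linear approximation ratio after the nodes are reordered. We do not know whether that ratio is optimal. We also leave open the case in which every node, including the input, has unit cost.

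## Appendix

### Proof of Lemma 4

Since $0\preceq A\preceq I$, Lemma 1 gives $1\le J(S)\le J^*(S)+1$.

A unit vector $x\perp\mathbf 1$ has two entries that differ by at least $1/\sqrt n$. Applying the Cauchy–Schwarz inequality along a path between them gives $x^T(I-A)x\ge a_{\min}/n^2$. The component $G_\perp$ of $G$ orthogonal to $\mathbf 1$ therefore satisfies $\|G_\perp\|^2\le n^2/a_{\min}$. Estimating every state by $y_j$, for one $j\in S$, gives

$$J^*(S)\le\|(I-\mathbf 1\mathbf e_j^T)G_\perp\|^2+nv\le4n^3/a_{\min}+nv.$$

To compute the traces, we use the standard semidefinite description of the Riccati solution. Put

$$\mathcal R(X)=AXA+\mathbf e_o\mathbf e_o^T-AXC^T(CXC^T+vI)^{-1}CXA,$$

$$\mathcal K=\{X=X^T:\ -\tfrac v2I\preceq X\preceq\mathcal R(X)\}.$$

By a Schur complement, $\mathcal K$ is defined by linear matrix inequalities. It contains $\Sigma=\Sigma(S)$.

Let $K$ be the steady-state predictor gain. For $X\in\mathcal K$, completing the square gives

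$$X-\Sigma\preceq(A-KC)(X-\Sigma)(A-KC)^T.$$

Iterating and using the stability of $A-KC$ shows that $X\preceq\Sigma$. Thus $\Sigma$ maximizes the trace over $\mathcal K$, and $\mathcal K$ lies in a ball of radius $2^{\operatorname{poly}(\ell)}$.

The rational matrix $I-A^2+\mathbf e_o\mathbf e_o^T$ is positive definite, so it is at least $m_0I$ for some $m_0=2^{-\operatorname{poly}(\ell)}\le1$. With $\vartheta=\min\{1,v\}\,m_0/4$, we have

$$\mathcal R(-\vartheta I)+\vartheta I\succeq(\vartheta m_0-2\vartheta^2/v)I\succeq\tfrac12\vartheta m_0I.$$

Hence $\mathcal K$ contains a ball of radius $2^{-\operatorname{poly}(\ell)}$ around $-\vartheta I$.

Given these inner and outer balls, the ellipsoid method [16] finds $X\in\mathcal K$ with $\operatorname{trace}(\Sigma-X)\le2^{-t}$ in time polynomial in $\ell$ and $t$. Since $X\preceq\Sigma$, this also bounds the norm of $\Sigma-X$. Finally,

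$$\Sigma^*(S)=\Sigma-\Sigma C^T(C\Sigma C^T+vI)^{-1}C\Sigma,$$

and the map on the right has Lipschitz constant $2^{\operatorname{poly}(\ell)}$ on $\mathcal K$. Increasing $t$ by a polynomial in $\ell$ gives the required accuracy for both traces. ∎
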